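# A Right-Angle Threshold for Cone Saddle Points of Gaussian Vector-Valued Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the cone saddle points, in pure strategies, of an $n\times n$ zero-sum game whose payoffs are independent standard Gaussian vectors in $R^k$. The dimension $k\ge2$ and the ordering cone (closed, convex, pointed, with interior points) are fixed, and $n\to\infty$. If $\theta$ is the largest angle in the dual cone, the expected number is $n^{1-\cot^2(\theta/2)+o(1)}$. The probability of existence tends to $0$ for $\theta<\pi/2$ and to $1$ for $\theta>\pi/2$. For polyhedral cones we also find its limit at $\theta=\pi/2$; for two independent criteria with the Pareto order it is $1-e^{-2}$. All self-dual cones lie on the threshold. For them the expected number has order between $(\log n)^{(k-2)/2}$ and $(\log n)^{k-2}$. Among them the Lorentz cone is, up to rotation, the only asymptotic minimizer, and the orthant attains the upper order. For every self-dual cone, the expected number of saddle points obtainable from pairs of linear scalarizations has the lower order.

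**Key words.** cone saddle points, semi-saddle points, scalarization, random games, self-dual cones, Poisson limits.

## 1. Introduction

Tanaka [18] related the cone saddle points of a vector-valued function $f$ to the semi-saddle points, or Nash equilibria, of pairs of scalarized functions $\langle z_1^*,f\rangle$ and $\langle z_2^*,f\rangle$. Every semi-saddle point for nonzero positive functionals is a weak cone saddle point, and under convexity the converse holds [18, Cor. 2.5 and 3.4]. For mixed extensions of finite games the idea goes back to Shapley [16]. The only existence theorem in [18] that needs no convex strategy set concerns functions of the form $u(x)+v(y)$. This leaves a natural question. Does a typical function without convexity have cone saddle points, and how many of them does scalarization find?

For scalar payoffs the corresponding facts are classical. A large random matrix is unlikely to have a saddle point (Goldman [8]), whereas the number of pure equilibria of a game with independent payoffs is asymptotically Poisson with mean one ([7], [13]). Rinott and Scarsini [14] proved that, for Gaussian payoffs, this number tends to zero when the players' payoffs are negatively correlated and to infinity when they are positively correlated. For vector payoffs, Stanford [17] showed that pure equilibria are numerous when each player has his own random payoff vector, and Ismaili [9] studied a model with random tables of efficient responses. Neither model is zero-sum. Efficient points of a single random sample are counted in [3]; see [5] for a treatment of Gaussian samples through the dual cone.

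Tanaka's use of two functionals connects our question with [14]. Two functionals at an obtuse angle turn a Gaussian zero-sum vector game into a positively correlated scalar game, so existence for $\theta>\pi/2$ already follows from [14] and [18]. This argument gives no upper bound, because there is a continuum of pairs of functionals and a cone saddle point need not come from any of them. Our purpose is to prove that the right angle is the exact threshold and to analyze the threshold itself, which contains the Pareto, Lorentz and semidefinite orders. To our knowledge these questions have not been treated before.

Section 2 gives growth rates and limit laws for arbitrary cones. Section 3 determines the limiting probability of existence for polyhedral cones. Section 4 compares the self-dual cones with each other and measures how many saddle points scalarization misses.

In what follows $Z=R^k$ with $k\ge2$, and $Z_+$ is a closed pointed convex cone with nonempty interior. We regard its dual cone $Z_+^*$ as a subset of $Z$, and let $\theta\in(0,\pi)$ be the largest angle between two nonzero vectors of $Z_+^*$. The strategy sets are $X=Y=\{1,\dots,n\}$, and the vectors $f(x,y)$ are independent with the standard Gaussian law $\gamma$. Any nondegenerate Gaussian law reduces to this one by an affine map, with a corresponding change of the cone.

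We write $\psi$ for the standard normal density on $R$, and put
$$\Psi(s):=\int_s^\infty\psi,\qquad r:=\sqrt{2\log n}.$$
Limits are taken as $n\to\infty$ with $Z_+$ fixed. The letter $c$ denotes positive constants depending only on $Z_+$.

Let $\Pi$ be the metric projection onto $Z_+^*$, and put $h(z):=|\Pi z|$. By Moreau's theorem [12], $z=\Pi z-(\Pi z-z)$ is the unique way of writing $z$ as a vector of $Z_+^*$ minus an orthogonal vector of $Z_+$. The map $\Pi$ is nonexpansive and is the gradient of $h^2/2$.

## 2. Growth rates and limit laws for the cone saddle points

We begin with the notions of [18] that will be counted.

**DEFINITION 2.1.** (a) A point $(x_0,y_0)$, with $z_0:=f(x_0,y_0)$, is a *$Z_+$-saddle point* if
$$f(X,y_0)\cap(z_0-Z_+)=\{z_0\}=f(x_0,Y)\cap(z_0+Z_+).$$
The set of these points is $S$, and $N:=|S|$.

(b) The point is *scalarizable* if it is a semi-saddle point for some $z_1^*,z_2^*\in Z_+^*\setminus\{0\}$, that is,
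$$\langle z_1^*,z_0\rangle\le\langle z_1^*,f(x,y_0)\rangle\quad\forall x\in X,\qquad \langle z_2^*,z_0\rangle\ge\langle z_2^*,f(x_0,y)\rangle\quad\forall y\in Y.$$
The functionals may depend on $f$ and on the point. The set of these points is $S^{sc}$, and $L:=|S^{sc}|$.

Almost surely no difference of two entries lies on the boundary of $Z_+$. Then $S^{sc}\subset S$, and $S$ coincides with the set of weak $Z_+$-saddle points of [18]. It also coincides with the set of proper ones. Indeed, near a saddle value $z_0$ the sets $f(X,y_0)+Z_+$ and $f(x_0,Y)-Z_+$ agree with $z_0+Z_+$ and $z_0-Z_+$, so their contingent cones are $Z_+$ and $-Z_+$. Our results therefore apply to all three types.

For independent standard Gaussian vectors $\xi_1,\dots,\xi_m$, put
$$p(z):=\gamma(z+Z_+),\qquad u_m(z):=(1-p(z))^m,$$
$$v_m(z):=\mathbb P\big(\exists a\in Z_+^*\setminus\{0\}:\ \langle a,\xi_i\rangle\le\langle a,z\rangle\ \text{ for all } i\le m\big).$$
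For every unit vector $a\in Z_+^*$ we have
$$(1-\Psi(\langle a,z\rangle))^m\le v_m(z)\le u_m(z).\tag{1}$$
Conditioning on one entry and using the symmetry of $\gamma$, we obtain $\mathbb EN=n^2\alpha_{n-1}$ and $\mathbb EL=n^2\beta_{n-1}$, where
$$\alpha_m:=\int u_m(z)u_m(-z)\,d\gamma(z),\qquad \beta_m:=\int v_m(z)v_m(-z)\,d\gamma(z).\tag{2}$$
The *contribution* of a subset of $Z$ to $\mathbb EN$ or $\mathbb EL$ is obtained by restricting these integrals to it.

**THEOREM 2.2.** *Let $W$ be either $N$ or $L$.*

(i) $\mathbb EW=n^{1-\cot^2(\theta/2)+o(1)}$.

(ii) *For each fixed $\ell\ge1$,*
$$\mathbb E[W(W-1)\cdots(W-\ell+1)]=(\mathbb EW)^\ell\,(1+O(n^{-1/2})).$$

(iii) *With probability at least $1-2n(1-\gamma(Z_+))^n$, the function $\varphi\circ f$ has no ordinary saddle point for any $\varphi:Z\to R$ satisfying $\varphi(z)<\varphi(z')$ whenever $z'-z\in\mathrm{int}Z_+$.*

PROOF. (i) Put $\sigma:=\sin(\theta/2)$. Since $2-\sigma^{-2}=1-\cot^2(\theta/2)$, we must show that
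$$\alpha_m=m^{-\sigma^{-2}+o(1)},\qquad \beta_m=m^{-\sigma^{-2}+o(1)}.\tag{3}$$

As $\Pi z\in z+Z_+$, the set $z+Z_+$ contains $\Pi z+w$ for all $w\in Z_+$ with $|w|\le1/(1+h(z))$. Hence
$$p(z)\ge c(1+h(z))^{-k}e^{-h(z)^2/2}.$$
For fixed $\eta\in(0,1)$ we have $1-(1-\eta)^2>\eta$, and so, for large $n$,
$$u_{n-1}(z)\le\exp(-n^\eta)\qquad\text{whenever } h(z)\le(1-\eta)r.\tag{4}$$
If $h(z)$ and $h(-z)$ are positive, let $a:=\Pi z/h(z)$ and $b:=\Pi(-z)/h(-z)$. These are unit vectors of $Z_+^*$, and
$$h(z)+h(-z)=\langle a-b,z\rangle\le|a-b|\,|z|\le2\sigma|z|.\tag{5}$$
By (4) and (5),
$$\alpha_{n-1}\le\exp(-n^\eta)+\gamma\{|z|\ge(1-\eta)r/\sigma\}=n^{-(1-\eta)^2\sigma^{-2}+o(1)}.$$

For the lower bound, take unit vectors $a,b\in Z_+^*$ at the angle $\theta$, and put $z_0:=(r+1)(a-b)/(2\sigma^2)$. Then $\langle a,z_0\rangle=\langle b,-z_0\rangle=r+1$ and $|z_0|=(r+1)/\sigma$. Since $\Psi(r)\le1/n$, (1) gives $v_{n-1}(\pm z)\ge1/e$ on the unit ball about $z_0$. This ball has measure $n^{-\sigma^{-2}+o(1)}$. As $\beta_m\le\alpha_m$ and $\eta$ is arbitrary, (3) follows.

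(ii) If $W=N$, call the points of $S$ *good* and put $\mu_m:=\alpha_m$. If $W=L$, use $S^{sc}$ and $\beta_m$ instead. Goodness depends only on the row and the column of the point, and it is inherited by subgames containing the point.

We first show that
$$0\le\mu_{m-1}-\mu_m\le\frac{2k}{m}\,\mu_{\lfloor m/2\rfloor}.\tag{6}$$
Consider a game with rows and columns $0,1,\dots,m$. For $J\subset J_0:=\{1,\dots,m\}$, let $G(J)$ be the event that $(0,0)$ is good in the subgame $(\{0\}\cup J)^2$. Its probability is $\mu_{|J|}$.

If $G(J_0)$ fails, then $G(J)$ fails for some $J$ with $|J|\le k$. For $N$ this is clear. For $L$ it is Helly's theorem, applied in a $(k-1)$-dimensional base of $Z_+^*$ to the inequalities for $z_1^*$ or to those for $z_2^*$.

Call $j$ *pivotal* if $G(J_0)$ fails but $G(J_0\setminus\{j\})$ holds. All pivotal indices lie in the set $J$ just found, so there are at most $k$ of them. Fix two disjoint sets $J_1,J_2\subset J_0$ of size $\lfloor m/2\rfloor$. If a pivotal index exists, then $G(J_1)$ or $G(J_2)$ holds. The expected number of pivotal indices is $m(\mu_{m-1}-\mu_m)$, which proves (6). By (3) and (6),
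$$\mu_{n-\ell}=\mu_{n-1}(1+O(n^{-1/2})).\tag{7}$$

Now take $\ell$ points in distinct rows and distinct columns, say $(i,i)$ for $i\le\ell$. Let $A_i$ be the event that $(i,i)$ is good. Let $A_i'\supset A_i$ be the event that it is good in the subgame $(\{i\}\cup\{\ell+1,\dots,n\})^2$. The events $A_j'$ depend on disjoint sets of entries, and for $j\ne i$ they involve no entry of row $i$ or column $i$. Therefore
$$0\le\mu_{n-\ell}^\ell-\mathbb P(A_1\cap\dots\cap A_\ell)\le\ell(\mu_{n-\ell}-\mu_{n-1})\mu_{n-\ell}^{\ell-1}.$$
By (7), the ordered tuples of this kind contribute $(\mathbb EW)^\ell(1+O(n^{-1/2}))$ to the factorial moment.

There remain $O(n^{2\ell-1})$ tuples of distinct points in which two points share a row or a column. For such a tuple, assign to each point $m:=\lfloor(n-\ell)/\ell\rfloor$ rows and $m$ columns that contain no point of the tuple, using disjoint sets for different points. A good point remains good when it is compared only with its assigned rows and columns. These $\ell$ comparisons use disjoint sets of entries. Thus all $\ell$ points are good with probability at most $\mu_m^\ell$, which is $\mu_{n-1}^\ell n^{o(1)}$ by (3). These tuples contribute at most $(\mathbb EW)^\ell n^{-1+o(1)}$.

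(iii) With the stated probability, every row contains an entry in $\mathrm{int}Z_+$ and every column contains an entry in $-\mathrm{int}Z_+$. Then every row maximum of $\varphi\circ f$ exceeds $\varphi(0)$, and every column minimum is less than $\varphi(0)$. □

**COROLLARY 2.3.** *Let $W$ be either $N$ or $L$.*

(i) *If $\mathbb EW\to\lambda<\infty$, then $W$ converges in law to the Poisson distribution with mean $\lambda$.*

(ii) *If $\mathbb EW\to\infty$, then $W/\mathbb EW\to1$ in probability. If moreover $\theta=\pi/2$, then $(W-\mathbb EW)/\sqrt{\mathbb EW}$ is asymptotically standard normal.*

(iii) *In all cases $\mathbb P(W=0)=e^{-\mathbb EW}+o(1)$. In particular, $\mathbb P(S\ne\emptyset)$ tends to $0$ if $\theta<\pi/2$ and to $1$ if $\theta>\pi/2$.*

PROOF. Part (i) follows by the method of factorial moments, and the first assertion of (ii) by Chebyshev's inequality. If $\theta=\pi/2$, then $\mathbb EW=n^{o(1)}$. A central moment is a linear combination of factorial moments whose coefficients are polynomials in the mean. Hence each central moment of $W$ differs by $o(1)$ from that of a Poisson variable with mean $\mathbb EW$, and the method of moments gives the normal limit. These arguments also apply along subsequences, which yields (iii). □

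**REMARK 2.4.** When $\theta>\pi/2$, pairs of linear functionals produce a positive power of $n$ saddle points, while a common strictly monotone functional, linear or not, produces none with probability tending to one. Thus the two sufficient conditions in Corollaries 2.5 and 2.6 of [18] are typically very far apart.

## 3. Existence probabilities for the cone saddle points

On the threshold, the saddle values are governed by the orthogonal pairs of functionals.

**DEFINITION 3.1.** Let $\Omega$ be the set of ordered pairs $(a,b)$ of unit vectors of $Z_+^*$ with $\langle a,b\rangle\le0$. Let $\nu\in\{0,1,\dots,\infty\}$ be the number of these pairs, and put
$$\Gamma:=\{a-b\mid(a,b)\in\Omega\}.$$

Clearly $\nu=0$ if $\theta<\pi/2$, and $\nu=\infty$ if $\theta>\pi/2$. If $\theta=\pi/2$, then $\nu\ge2$, all pairs in $\Omega$ are orthogonal, and $Z_+^*\subset Z_+$. In that case Moreau's theorem gives $\Pi(a-b)=a$, so different pairs give different points of $\Gamma$.

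**LEMMA 3.2.** *Let $\theta=\pi/2$ and $\delta>0$. The set of points at distance at least $\delta r$ from $r\Gamma$ contributes $o(1)$ to $\mathbb EN$ and to $\mathbb EL$.*

PROOF. As $\eta\downarrow0$, the compact sets
$$K_\eta:=\{w\mid h(w)\ge1-\eta,\ h(-w)\ge1-\eta,\ |w|^2\le2+\eta\}$$
decrease to $K_0$. For $w\in K_0$, equality holds throughout (5), so $\langle a,b\rangle=0$ and $w=a-b$. Thus $K_0\subset\Gamma$, and for some $\eta\in(0,1)$ the set $K_\eta$ lies in the open $\delta$-neighborhood of $\Gamma$. By (4), the complement of $rK_\eta$ contributes at most
$$n^2\exp(-n^\eta)+n^2\gamma\{|z|^2>(2+\eta)r^2\}=n^{-\eta+o(1)}.\qquad\square$$

**THEOREM 3.3.** (i) *For every cone $Z_+$, $\liminf\mathbb EL\ge\nu$. Hence $\liminf\mathbb P(S\neq\emptyset)\ge1-e^{-\nu}$.*

(ii) *If $Z_+$ is polyhedral, then $\mathbb EN\to\nu$, $\mathbb EL\to\nu$, and*
$$\mathbb P(S\ne\emptyset)\to1-e^{-\nu}.$$
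*If moreover $\nu<\infty$, then $N$ is asymptotically Poisson with mean $\nu$, and $\mathbb P(S=S^{sc})\to1$.*

PROOF. By Corollary 2.3 and the inequality $\mathbb P(S\ne S^{sc})\le\mathbb EN-\mathbb EL$, only the assertions about expectations need proof. By Theorem 2.2 we may assume $\theta=\pi/2$.

(i) For orthonormal vectors $a,b$, the function
$$\rho_{a,b}(z):=n^2(1-\Psi(\langle a,z\rangle))^{n-1}(1-\Psi(-\langle b,z\rangle))^{n-1}$$
is a probability density with respect to $\gamma$. Under it, $\langle a,z\rangle$ and $-\langle b,z\rangle$ are independent maxima of $n$ standard normal variables, and the component of $z$ orthogonal to $a$ and $b$ is standard Gaussian. So $z-r(a-b)$ is bounded in probability.

For $(a,b)\in\Omega$, let $V_{a,b}$ be the ball of radius $\delta r$ about $r(a-b)$. By (1), it contributes at least $1-o(1)$ to $\mathbb EL$. For any finite set of pairs these balls are disjoint when $\delta$ is small. This proves (i).

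(ii) We may assume $\nu<\infty$, and must show that $\limsup\mathbb EN\le\nu$. Let $(a,b)\in\Omega$. The convex cone $Z_+^*\cap b^\perp$ is the ray through $a$, since otherwise $\nu=\infty$. Fix a finite set of unit generators of $Z_+^*$. For small $\delta$, each generator $g\ne a$ satisfies $\langle g,b\rangle\ge4\delta$, and one $\delta$ serves for all pairs in $\Omega$.

Let $z\in V_{a,b}$ and $s:=\langle a,z\rangle$. Suppose that $\langle a,\xi\rangle\ge s$ and $|\xi-ra|\le3\delta r$. Then $|\xi-z-rb|\le4\delta r$, so $\langle g,\xi-z\rangle\ge0$ for every generator $g$. This means that $\xi\in z+Z_+$.

For a standard Gaussian $\xi$ conditioned on $\langle a,\xi\rangle\ge s$, the vector $\xi-sa$ is bounded in probability, uniformly in $s\ge0$. Since $|s-r|\le\delta r$, there are numbers $\kappa_n\to1$ in $(0,1]$ such that
$$p(z)\ge\kappa_n\Psi(\langle a,z\rangle),\qquad p(-z)\ge\kappa_n\Psi(-\langle b,z\rangle)\qquad\forall z\in V_{a,b}.$$
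The second inequality is the first one for the pair $(b,a)$. Now $\langle a,z\rangle$ and $\langle b,z\rangle$ are independent under $\gamma$, and
$$n\int_R(1-\kappa_n\Psi)^{n-1}\psi\le1/\kappa_n.$$
So $V_{a,b}$ contributes at most $\kappa_n^{-2}$ to $\mathbb EN$. Lemma 3.2 disposes of the complement of the $\nu$ balls. □

**COROLLARY 3.4.** *Let the payoffs be independent with a common nondegenerate Gaussian law, and order them by $R^k_+$. If two criteria are negatively correlated, or if one criterion is uncorrelated with two others, then $\mathbb P(S\ne\emptyset)\to1$. Otherwise $N$ is asymptotically Poisson with mean $2j$, where $j\ge0$ is the number of unordered pairs of uncorrelated criteria.*

PROOF. After reduction to $\gamma$, the dual cone is generated by linearly independent unit vectors $g_1,\dots,g_k$ whose inner products are the correlations. A negative correlation gives $\nu=\infty$. If there is none, two nonnegative combinations of the $g_i$ are orthogonal exactly when each generator occurring in the first is orthogonal to each generator occurring in the second. So $\nu=\infty$ if some $g_i$ is orthogonal to two others, and $\nu=2j$ otherwise. □

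**REMARK 3.5.** Polyhedrality cannot be dropped from Theorem 3.3(ii). Let $Z_+^*\subset R^3$ be generated by the vectors $(\zeta,1)$ with $\zeta_1^2+\zeta_2^2+\zeta_2^4\le1$. This planar set lies in the unit disc and meets the unit circle only at $(\pm1,0)$, so $\theta=\pi/2$ and $\nu=2$. Nevertheless $\mathbb EL\to\infty$.

To see this, fix $M$. For $j=1,\dots,M$, take the boundary point $\zeta$ with $\zeta_1>0$ and $\zeta_2=jr^{-3/4}$, and let $a,b$ be the unit vectors along $(\zeta,1)$ and $(-\zeta,1)$. Then $\langle a,b\rangle=O(r^{-3})$, so there is a unit vector $b'\perp a$ with $|b-b'|=O(r^{-3})$. For large $n$, the $M$ balls of radius $r^{1/8}$ about the points $r(a-b')$ are disjoint. On such a ball $|\langle b-b',z\rangle|\le r^{-3/2}$, and (1) gives
$$n^2v_{n-1}(z)v_{n-1}(-z)\ge\rho_{a,b'}(z+r^{-3/2}b').$$
This translation changes the Gaussian density on the ball by a factor $1+o(1)$. Each ball therefore contributes at least $1-o(1)$, and $\liminf\mathbb EL\ge M$.

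## 4. Extremal theorems for self-dual cones

In this section $Z_+=Z_+^*$ and $d:=k-2$. By Moreau's theorem, each $z\notin Z_+\cup(-Z_+)$ has a unique representation
$$z=sa-tb,\qquad (a,b)\in\Omega,\quad s=h(z)>0,\quad t=h(-z)>0.\tag{8}$$
In particular $\theta=\pi/2$. The functions $s$ and $t$ are of class $C^1$, with the orthonormal gradients $a$ and $-b$. Hence $\Gamma=\{s=t=1\}$ is a compact $C^1$ manifold of dimension $d$.

**DEFINITION 4.1.** (a) Let $A(Z_+):=\mathcal H^d(\Gamma)$, where $\mathcal H^d$ is the Hausdorff measure. Let $\omega_d$ be the area of the unit sphere of $R^{d+1}$, so that $\omega_0=2$.

(b) A *Lorentz cone* is a cone $\{z\mid\langle q,z\rangle\ge|z|/\sqrt2\}$, where the axis $q$ is a unit vector.

**THEOREM 4.2.** *Let $Z_+$ be self-dual.*

(i) *We have*
$$\liminf\frac{\mathbb EN}{(\log n)^{d/2}}\ \ge\ \Big(\frac4\pi\Big)^{d/2}A(Z_+)\ \ge\ \Big(\frac8\pi\Big)^{d/2}\omega_d.$$
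*The second inequality is strict unless $Z_+$ is a Lorentz cone. For a Lorentz cone,*
$$\mathbb EN\sim\omega_d\Big(\frac{8\log n}{\pi}\Big)^{d/2}.$$

(ii) *We have $\mathbb EN=O((\log n)^d)$. For $Z_+=R^k_+$,*
$$\mathbb EN\sim\binom{2k-2}{k-1}\frac{(\log n)^{k-2}}{(k-2)!}.$$

(iii) *The scalarizable points satisfy*
$$1-o(1)\ \le\ \frac{\mathbb EL}{A(Z_+)\,(\pi^{-1}\log n)^{d/2}}\ \le\ 16^{k-1}+o(1).$$

We prepare the proof with an integration formula and two lemmas. Fix $\delta\in(0,1/4]$, and put
$$I:=[(1-\delta)r,(1+\delta)r],\qquad\Lambda_n:=(2\pi)^{-d/2}r^d=(\pi^{-1}\log n)^{d/2}.$$

For two pairs in $\Omega$ we have $\langle a-a',b-b'\rangle=-\langle a,b'\rangle-\langle a',b\rangle\le0$. Thus all three terms in the expansion of $|s(a-a')-t(b-b')|^2$ are nonnegative. It follows that the bijection $a-b\mapsto sa-tb$, from $\Gamma$ onto a level set of $(s,t)$, multiplies distances by factors between $\min(s,t)$ and $\max(s,t)$.

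The Gaussian density at the point (8) is $(2\pi)^{-d/2}\psi(s)\psi(t)$. By Lemma 3.2 and the Lipschitz property of $h$, the complement of $\{s,t\in I\}$ contributes $o(1)$. The coarea formula now gives
$$\mathbb EN=o(1)+\vartheta\Lambda_n\int_\Gamma\Big[n^2\!\int_I\!\int_I u_{n-1}(sa-tb)\,u_{n-1}(tb-sa)\,\psi(s)\psi(t)\,ds\,dt\Big]d\mathcal H^d\tag{9}$$
with $(1-\delta)^d\le\vartheta\le(1+\delta)^d$. The same formula holds for $L$, with $v_{n-1}$ in place of $u_{n-1}$.

For $\kappa>0$ with $\kappa\Psi\le1$ on $I$, put
$$J(\kappa):=n\int_I(1-\kappa\Psi)^{n-1}\psi=\frac{(1-\kappa\Psi((1+\delta)r))^n-(1-\kappa\Psi((1-\delta)r))^n}{\kappa}.$$
Since $\Psi((1\pm\delta)r)=n^{-(1\pm\delta)^2+o(1)}$, we have
$$J(\kappa)\le1/\kappa,\qquad\text{and}\qquad\kappa J(\kappa)\to1\ \text{ uniformly for } 1/r\le\kappa\le2.\tag{10}$$

The two domination probabilities in (9) depend on the local shape of the cone, which need not be smooth. Self-duality, however, controls their product. We use the Prékopa–Leindler inequality (see [6]) in the following form: if nonnegative integrable functions on a Euclidean space satisfy $g((w+w')/2)^2\ge g_1(w)g_2(w')$ for all $w,w'$, then $(\int g)^2\ge\int g_1\int g_2$. Its use in part (i) below follows Maurey [10]. The volume argument in part (ii) is of the kind introduced by Rogers and Shephard [15].

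**LEMMA 4.3.** *The following hold for all large $n$ and all $(a,b)\in\Omega$.*

(i) *Let $\tau:=(1-\delta)/(1+2\delta)$. There are $\kappa_1,\kappa_2\in[1/r,2]$ with $\kappa_1\kappa_2\le(1+\tau)^{-d}+3/r$ such that*
$$p(sa-tb)\le\kappa_1\Psi(s),\qquad p(tb-sa)\le\kappa_2\Psi(t)\qquad\forall s,t\in I.$$

(ii) *There are $\kappa_1',\kappa_2'>0$ with $\kappa_1'\kappa_2'\ge cr^{-d}$ such that*
$$p(sa-tb)\ge\kappa_1'\Psi(s),\qquad p(tb-sa)\ge\kappa_2'\Psi(t)\qquad\forall s,t\in I.$$

PROOF. (i) Let $H:=\{a,b\}^\perp$, with its standard Gaussian measure $\gamma_H$, and let $T:=(1+2\delta)r$. For $w\in H$ define
$$F_1(w):=\inf\{\lambda\mid\lambda a+Tb+w\in Z_+\},\qquad F_2(w):=\inf\{\lambda\mid Ta+\lambda b-w\in Z_+\},$$
where $\inf\emptyset=\infty$. Any two vectors of $Z_+$ have a nonnegative inner product. Therefore $F_1,F_2\ge0$, and
$$TF_1(w)+TF_2(w')\ge\langle w,w'\rangle.\tag{11}$$
Both functions are lower semicontinuous because $Z_+$ is closed. Put
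$$m_i:=\int_He^{-\tau TF_i}\,d\gamma_H\le1,\qquad\kappa_i:=m_i+1/r.$$

Suppose that $\xi=\xi'a+\xi''b+w$, with $w\in H$, belongs to $sa-tb+Z_+$. Then $\xi'\ge s$. If also $\xi''\le\delta r$, then $\xi''+t\le T$, and adding a nonnegative multiple of $b$ shows that $\xi'\ge s+F_1(w)$. Now $\Psi(s+\lambda)\le e^{-s\lambda}\Psi(s)$ for $\lambda\ge0$, and $s\ge\tau T$. Hence
$$p(sa-tb)\le\big(m_1+\Psi(\delta r)\big)\Psi(s)\le\kappa_1\Psi(s).$$
The bound with $\kappa_2$ follows in the same way, using the symmetry of $\gamma_H$.

By (11), and because $\tau\le1$,
$$\tau TF_1(w)+\frac{|w|^2}2+\tau TF_2(w')+\frac{|w'|^2}2\ \ge\ (1+\tau)\Big|\frac{w+w'}2\Big|^2.$$
The Prékopa–Leindler inequality with $g(w)=e^{-(1+\tau)|w|^2/2}$ gives $m_1m_2\le(1+\tau)^{-d}$, as required.

(ii) Now let $T:=r/2$, and consider the compact convex sets
$$B_1:=\{w\in Z_+-Tb\mid |w|\le1,\ \langle a,w\rangle\le1/T\},$$
$$B_2:=\{w\in Z_+-Ta\mid |w|\le1,\ \langle b,w\rangle\le1/T\}.$$
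We claim that $B_2-B_1$ contains the unit ball. For $|w|\le1$, write the Moreau decomposition of $T(a-b)+w$ as $(Ta+w_2)-(Tb+w_1)$. Then $w=w_2-w_1$, and $|w_i|\le1$ because $\Pi$ is nonexpansive. Orthogonality gives
$$T\langle a,w_1\rangle+T\langle b,w_2\rangle=-\langle w_1,w_2\rangle\le1.$$
Both terms on the left are nonnegative; for example, $\langle a,w_1\rangle=\langle a,Tb+w_1\rangle\ge0$. So $w_i\in B_i$, which proves the claim.

Both sets contain $\{w\in Z_+\mid|w|\le1/T\}$, and hence a common ball of radius $c/T$, with center $w_0$, say. For $w=w_2-w_1$ as above, the ball of radius $c/(2T)$ about $(w_0+w_1)/2$ lies in $B_1\cap(B_2-w/2)$ by convexity. Consequently
$$\mathrm{vol}B_1\cdot\mathrm{vol}B_2=\int_Z\mathrm{vol}\big(B_1\cap(B_2-z)\big)\,dz\ge cr^{-k}.$$

For $s,t\in I$ we have $t\ge T$, so $sa+B_1\subset sa-tb+Z_+$. On $sa+B_1$ the Gaussian density is at least $ce^{-s^2/2}$, and $\Psi(s)\le e^{-s^2/2}/s$. Thus we may take $\kappa_1':=cr\,\mathrm{vol}B_1$, and likewise $\kappa_2':=cr\,\mathrm{vol}B_2$. □

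**LEMMA 4.4.** *We have $A(Z_+)\ge2^{d/2}\omega_d$, with equality if and only if $Z_+$ is a Lorentz cone.*

PROOF. For $k=2$, every self-dual cone is a Lorentz cone and $\Gamma$ has two points. Let $k\ge3$.

Since $h(z)^2+h(-z)^2=|z|^2$, the set $\Gamma$ is the zero set of the odd function $h(z)-h(-z)$ on the sphere $|z|=\sqrt2$. At $a-b\in\Gamma$ the gradient of this function is $a+b$, which is nonzero and tangent to the sphere. So $\Gamma$ is the $C^1$ boundary of a region occupying half of the sphere. By the spherical isoperimetric theorem (see [4]), such a boundary has at least the area $2^{d/2}\omega_d$ of an equator, with equality only if it is an equator.

Suppose that $\Gamma$ is the equator orthogonal to a unit vector $q$. After a choice of the sign of $q$, its continuous normal field satisfies $a+b=\sqrt2q$. The vectors $a=(w+\sqrt2q)/2$, $w\in\Gamma$, generate the Lorentz cone with axis $q$. So $Z_+$ contains this cone, and taking duals gives equality.

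Conversely, for the Lorentz cone with axis $q$ and $(a,b)\in\Omega$, we have $\langle q,a+b\rangle\ge\sqrt2=|a+b|$. Hence $a+b=\sqrt2q$, and $\Gamma$ lies in the equator orthogonal to $q$. □

PROOF OF THEOREM 4.2. (i) By Lemma 4.3(i) and (10), the bracket in (9) is at least
$$J(\kappa_1)J(\kappa_2)\ge(1+\tau)^d-o(1),$$
uniformly on $\Gamma$. Letting $n\to\infty$ and then $\delta\to0$, we obtain $\liminf\mathbb EN/\Lambda_n\ge2^dA(Z_+)$. Together with Lemma 4.4, this gives both inequalities and the assertion about strictness.

Let $Z_+$ be a Lorentz cone and $(a,b)\in\Omega$. Since $a+b=\sqrt2q$,
$$Z_+=\{\lambda a+\lambda'b+w\mid\lambda,\lambda'\ge0,\ w\in H,\ 2\lambda\lambda'\ge|w|^2\}.$$
Thus, for $s,t\in I$, the vector $\xi'a+\xi''b+w$ belongs to $sa-tb+Z_+$ whenever
$$\xi''\ge-\delta r\qquad\text{and}\qquad\xi'\ge s+\frac{|w|^2}{2(1-2\delta)r}.$$
For fixed $\lambda\ge0$, the relation $\Psi(s)\sim\psi(s)/s$ shows that $\inf_{s\in I}\Psi(s+\lambda/r)/\Psi(s)\to e^{-(1+\delta)\lambda}$. Put $\tau':=(1+\delta)/(1-2\delta)$. Integrating over $w$ and using dominated convergence, we get
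$$p(sa-tb)\ge\big((1+\tau')^{-d/2}-o(1)\big)\Psi(s),$$
uniformly in $(a,b)\in\Omega$ and $s,t\in I$. By (10), the bracket in (9) is at most $(1+\tau')^d+o(1)$. Letting $\delta\to0$ gives $\mathbb EN\sim2^d\,2^{d/2}\omega_d\Lambda_n$, which is the stated formula.

(ii) By Lemma 4.3(ii) and (10), the bracket in (9) is $O(r^d)$. Hence $\mathbb EN=O(r^{2d})=O((\log n)^d)$.

For the orthant, the substitution $\zeta_i=\Psi(z_i)$ in (2) gives
$$\mathbb EN=n^2\int_{(0,1)^k}\Big(1-\prod_i\zeta_i\Big)^{n-1}\Big(1-\prod_i(1-\zeta_i)\Big)^{n-1}d\zeta.$$
The product of $j$ independent uniform variables has the density $(-\log\lambda)^{j-1}/(j-1)!$ on $(0,1)$. So, for fixed $j\ge1$ and $\eta,\kappa\in(0,1]$,
$$\int_{(0,\eta)^j}(1-\kappa w_1\cdots w_j)^{n-1}dw\sim\frac{(\log n)^{j-1}}{(j-1)!\,\kappa n}.\tag{12}$$

Divide the cube according to the set $D:=\{i\mid\zeta_i<1/2\}$. Put $j:=|D|$ and $w_i:=\min(\zeta_i,1-\zeta_i)$. The subcubes with $j=0$ or $j=k$ give exponentially small terms. On any other subcube,
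$$\prod_i\zeta_i=\kappa_1\prod_{i\in D}w_i,\qquad\prod_i(1-\zeta_i)=\kappa_2\prod_{i\notin D}w_i,$$
with variable factors $\kappa_1,\kappa_2\in[2^{-k},1]$.

Fix $\eta\in(0,1/2)$. The part where some $w_i\ge\eta$ contributes $o((\log n)^{k-2})$. Indeed, replace that variable by $\eta$ and $\kappa_1,\kappa_2$ by $2^{-k}$. The integral then factors, and one factor is either exponentially small or of the form (12) with one variable fewer. On the remaining part, $\kappa_1,\kappa_2\in[(1-\eta)^k,1]$. Applying (12) and letting $\eta\to0$, we find that the subcube contributes
$$(1+o(1))\frac{(\log n)^{k-2}}{(j-1)!\,(k-j-1)!}.$$
The formula follows from the identity $\sum_{j=1}^{k-1}\binom kj\binom{k-2}{k-1-j}=\binom{2k-2}{k-1}$.

(iii) By (1), the bracket in the formula (9) for $L$ is at least $J(1)^2=1-o(1)$. This gives the lower bound.

For the upper bound we split a half-space into orthants, a device familiar from random polytopes [1]. Take an orthonormal basis with first vector $a$. In these coordinates, each of the $2^{k-1}$ disjoint sets
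$$O_\varepsilon:=\{w\mid w_1>s,\ \varepsilon_iw_i>0\ \text{ for } i=2,\dots,k\},\qquad\varepsilon_i=\pm1,$$
has Gaussian measure $2^{1-k}\Psi(s)$. Let $z^*\in Z_+\setminus\{0\}$. Its first coordinate is nonnegative, and we can choose $\varepsilon$ to agree with the signs of its other coordinates. Then
$$\langle z^*,w\rangle>\langle z^*,sa\rangle\ge\langle z^*,sa-tb\rangle\qquad\forall w\in O_\varepsilon.$$
So the event defining $v_m(sa-tb)$ forces some $O_\varepsilon$ to contain no sample point, and
$$v_m(sa-tb)\le2^{k-1}(1-2^{1-k}\Psi(s))^m.$$
By (10), the bracket is at most $\big(2^{k-1}J(2^{1-k})\big)^2\le16^{k-1}$. Letting $\delta\to0$ finishes the proof. □

**COROLLARY 4.5.** *Let $k\ge3$, and let $Z_+$ be self-dual. Then cone saddle points exist with probability tending to one, and $N$ and $L$ are each asymptotically normal in the sense of Corollary 2.3. Moreover, the following hold with probability tending to one.*

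(i) *For the orthant, the scalarizable fraction $L/N$ lies between two positive constant multiples of $(\log n)^{-(k-2)/2}$.*

(ii) *For a Lorentz cone and any fixed $\varepsilon>0$, $L/N\ge2^{2-k}-\varepsilon$.*

PROOF. Combine Theorem 4.2 with Corollary 2.3(ii). □

**REMARK 4.6.** The bound $\mathbb EN=O((\log n)^{k-2})$ holds for every cone with $\theta=\pi/2$. Indeed, by Zorn's lemma $Z_+^*$ lies in a maximal set $C$ of vectors with pairwise nonnegative inner products, and such a set is a self-dual cone (cf. [2]). Then $C=C^*\subset Z_+$, so every $Z_+$-saddle point is a $C$-saddle point.

## 5. Conclusions

For large Gaussian games, the existence of cone saddle points changes when the dual cone opens to a right angle. For polyhedral cones the limiting probability is $1-e^{-\nu}$, where $\nu$ counts the ordered pairs of unit positive functionals at an angle of at least $\pi/2$. Among self-dual cones, the Lorentz cone has asymptotically the fewest saddle points, and the orthant attains the largest possible order.

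These results also measure what remains of the characterization in [18] without convexity. A common scalarization almost never finds a saddle point. With the Pareto order and independent Gaussian criteria, pairs of linear scalarizations find all saddle points with probability tending to one when $k=2$. When $k\ge3$, they find only about the square root of their number.

We have not determined the order of $\mathbb EN$ for each individual cone on the threshold, and our estimates are not uniform in $k$. For other ways of correlating the payoffs in scalar random games, which suggest further vector models, see [11].
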